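\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\MLE}{\hat\theta_{\mathrm{MLE}}}

\title{A short proof of the efficiency criterion for scoring rule estimators\\via invariant subspaces}
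\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Nagai and Yano on estimation in unnormalized models.
Their theorem says that a scoring rule estimator is asymptotically efficient exactly when the Fisher scores and the Stein scores have the same linear span.
By the Pythagorean theorem, efficiency means that the Stein operator maps the span of the Fisher scores into itself.
Cancelling the operator from this inclusion gives both directions of the theorem at once, with no decomposition of the Stein scores.
The invariance criterion also remains valid when the Stein scores do not exist or are not unique.
\end{abstract}

\section{Introduction}

Consider an i.i.d.\ sample from a density
\[
p_\theta(x)\propto\tilde p_\theta(x),\qquad \theta\in\Theta\subset\R^d,
\]
whose normalizing constant is too costly to evaluate.
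Pseudolikelihood \citep{Besag1975}, score matching \citep{Hyvarinen2005}, and ratio matching \citep{Hyvarinen2007} estimate $\theta$ without this constant.
A basic question is when they are asymptotically as accurate as the maximum likelihood estimator (MLE).

Recently, \citet[Theorem~3]{NY2026b} answered this question for a class of scoring rules that contains all three methods.
Each rule in the class comes with a Stein operator $\A$.
The Stein scores $\psi_j$ are the centered solutions of $\A\psi_j=-s_j$, where the $s_j$ are the Fisher scores.
Write $T$ for the span of the $s_j$ and $W$ for the span of the $\psi_j$.
The theorem asserts that the estimator $\hat\theta$ is efficient if and only if $T=W$.
Its proof decomposes the Stein scores orthogonally for a Dirichlet form, rewrites the MLE through this decomposition, derives a variance formula, and then treats the two implications separately.

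In this paper, we replace that argument by the chain
\begin{equation}
\label{eq:chain}
\hat\theta\text{ is efficient}
\iff \A T\subset T
\iff \A T\subset \A W
\iff T\subset W.
\end{equation}
The first step is the Pythagorean theorem.
The second is the definition of the Stein scores, which gives $\A W=T$.
The third holds because $\A$ is injective on centered functions.
Since $\dim W\leq d=\dim T$, the last inclusion is an equality.
We prove every step from the definitions and add no hypothesis.

\subsection{Related work}

\paragraph{Scoring rules and Stein's method}
The closest works are \citet[Theorem~3]{NY2026a}, which treats score matching, and \citet{NY2026b}, which carries the same strategy over to the general class.
These are the only proofs of the criterion that we know.
The setting, the theorem, and the integration by parts in Lemma~\ref{lem:parts} below are theirs.
The inclusion $\A T\subset T$ also appears in the proof of Proposition~5 of \citet{NY2026b}, as a way to verify $T=W$ for small Boltzmann machines.
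We use it to prove the general theorem.

\citet{Baddeley2000} formed estimating equations by applying a Markov generator to a statistic, and \citet{Ebner2025} formed them from Stein operators.
\citet{Koehler2023} bounded the asymptotic variance of score matching in terms of a Poincar\'e constant.

\paragraph{Estimating functions}
The first step of \eqref{eq:chain} rests on a classical idea, which we do not claim as new.
The optimality of the score among unbiased estimating functions goes back to \citet{Godambe1960}.
Its expression through orthogonal projection onto the span of the scores is standard \citep{Bickel1993,VanderVaart1998}.
For related discussions of full efficiency, see \citet[Chapter~13]{Amari2016} on score matching and \citet{KennePagui2015} on composite likelihood.
An invariance condition of the same form governs linear models: least squares agrees with the Gauss--Markov estimator exactly when the covariance operator preserves the regression subspace \citep{Kruskal1968}.
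Our contribution is the observation that, once the projection argument is phrased as an inclusion of subspaces, the theorem of Nagai and Yano follows by cancelling $\A$.

\subsection{Organization}
Section~\ref{sec:preliminaries} recalls the scoring rules and their Stein operators.
Section~\ref{sec:main} contains the theorem and its complete proof.
Section~\ref{sec:examples} applies the invariance criterion to three models.
Appendix~\ref{sec:regularity} lists the regularity conditions.

\section{Preliminaries}
\label{sec:preliminaries}

In this section, we fix notation and recall the setting of \citet{NY2026b}.

\subsection{Notation}

The model is an identifiable family of positive densities $p_\theta$ on a measure space $(\X,\mathscr{B},\mathrm{d}x)$, depending smoothly on $\theta$ in an open set $\Theta\subset\R^d$.
The data $X_1,\dots,X_n$ are i.i.d.\ from $p_{\theta^\star}$.
We write $\E_\theta[f]\coloneqq\int_\X fp_\theta\dx$ and identify functions that agree almost everywhere.
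The column vector of Fisher scores is $s_\theta\coloneqq\nabla_\theta\log p_\theta$.
If $\sqrt n(\hat\theta-\theta^\star)$ has a centered normal limit, $\AVar[\hat\theta]$ denotes the covariance matrix of that limit.

\subsection{Scoring rules}

Let $\LL$ be a linear operator taking real measurable functions on $\X$ to $\R^m$-valued ones, with $p_\theta\in\Dom\LL$ for all $\theta$.
Let $\LL^\ast$ be a linear operator such that
\begin{equation}
\label{eq:adjoint}
\int_\X f\,\LL^\ast V\dx=\int_\X\ang{V,\LL f}\dx
\end{equation}
for all $f\in\Dom\LL$ and $V\in\Dom\LL^\ast$ that make both integrands integrable.
Suppose that $r_\theta\coloneqq\LL p_\theta/p_\theta$ takes values in an open convex set $\mathcal{Y}\subset\R^m$.
Let $h\colon\X\times\mathcal{Y}\to\R$ be measurable, and smooth and concave in its second argument $y$, with gradient $h_y$ and Hessian $h_{yy}$.
Assuming $h_y(\,\cdot\,,r_\theta)\in\Dom\LL^\ast$, the scoring rule and its estimator are
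\begin{equation}
\label{eq:estimator}
\begin{gathered}
S(\,\cdot\,,p_\theta)\coloneqq h(\,\cdot\,,r_\theta)+\LL^\ast[h_y(\,\cdot\,,r_\theta)]-\ang{h_y(\,\cdot\,,r_\theta),r_\theta},\\
\hat\theta\in\underset{\theta\in\Theta}{\arg\min}\,\frac1n\sum_{i=1}^nS(X_i,p_\theta).
\end{gathered}
\end{equation}

\subsection{Stein operators}

Put $H_\theta\coloneqq h_{yy}(\,\cdot\,,r_\theta)$ and $\D_\theta f\coloneqq\LL[fp_\theta]/p_\theta-fr_\theta$.
The Stein operator and the Dirichlet form attached to $S$ are
\[
\A_\theta f\coloneqq\LL^\ast[H_\theta\D_\theta f]-\ang{H_\theta\D_\theta f,r_\theta},
\qquad
\EE_\theta(f,g)\coloneqq-\E_\theta[\ang{H_\theta\D_\theta f,\D_\theta g}].
\]
Here $\A_\theta$ is a linear operator from $\Dom\A_\theta\subset L^2(p_\theta)$ to $L^2(p_\theta)$, with the domain specified in Appendix~\ref{sec:regularity}.
It acts on vectors of functions componentwise.

\begin{definition}[Stein score]
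\label{def:stein}
Functions $\psi_1,\dots,\psi_d\in\Dom\A_{\theta^\star}$ are Stein scores at $\theta^\star$ if $\psi\coloneqq(\psi_1,\dots,\psi_d)^\top$ satisfies $\A_{\theta^\star}\psi=-s_{\theta^\star}$ and $\E_{\theta^\star}[\psi]=0$.
\end{definition}

The next condition is Assumption~3 of \citet{NY2026b}, restricted to the true parameter.

\begin{assumption}
\label{asm:kernel}
Every $f\in\Dom\A_{\theta^\star}$ with $\EE_{\theta^\star}(f,f)=0$ is constant.
\end{assumption}

\section{Main results}
\label{sec:main}

In this section, we state and prove the efficiency criterion.
The following lemma is the only place where the formula for $\A_\theta$ is used.

\begin{lemma}
\label{lem:parts}
If $f\in\Dom\A_\theta$, then $\E_\theta[\A_\theta f]=0$ and $\E_\theta[f\A_\theta f]=-\EE_\theta(f,f)$.
\end{lemma}

\begin{proof}
Let $V\coloneqq H_\theta\D_\theta f$ and $g\in\{1,f\}$.
By the definition of $\Dom\A_\theta$, the functions $g\LL^\ast V$, $\ang{V,\D_\theta g}$, and $g\ang{V,r_\theta}$ lie in $L^1(p_\theta)$.
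Applying \eqref{eq:adjoint} to $gp_\theta$ and $V$ gives $\E_\theta[g\LL^\ast V]=\E_\theta[\ang{V,\D_\theta g+gr_\theta}]$, that is, $\E_\theta[g\A_\theta f]=\E_\theta[\ang{V,\D_\theta g}]$.
Both claims follow, since $\D_\theta1=0$.
\end{proof}

From now on, $\E$, $\A$, $\EE$, and $s=(s_1,\dots,s_d)^\top$ without a parameter subscript are taken at $\theta^\star$.
Set
\[
T\coloneqq\operatorname{span}\{s_1,\dots,s_d\},\qquad
I\coloneqq\E[ss^\top],\qquad
G_{jk}\coloneqq\E\bigl[\partial_{\theta_k}(\A_\theta s_{\theta,j})|_{\theta=\theta^\star}\bigr].
\]
We work under conditions R1--R5 of \citet{NY2026b}, restated in Appendix~\ref{sec:regularity}.
They say that $G$ and $I$ are nonsingular, that $\E_\theta[\A_\theta s_\theta]$ may be differentiated under the integral sign, and that $\hat\theta$ and $\MLE$ are consistent and asymptotically linear with influence functions $-G^{-1}\A s$ and $I^{-1}s$.

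In the following theorem, the equivalence of (1) and (2) is Theorem~3 of \citet{NY2026b}.

\begin{theorem}
\label{thm:main}
Let $\hat\theta$ be given by \eqref{eq:estimator}.
Suppose that R1--R5 and Assumption~\ref{asm:kernel} hold and that Stein scores $\psi$ exist at $\theta^\star$.
Then these statements are equivalent:
\begin{enumerate}
\item[(1)] $\AVar[\hat\theta]=\AVar[\MLE]$;
\item[(2)] $s=\Lambda\psi$ for some nonsingular $\Lambda\in\R^{d\times d}$;
\item[(3)] $\A T\subset T$.
\end{enumerate}
The equivalence of (1) and (3) requires only R1--R5.
\end{theorem}

\begin{proof}
The vectors $s$ and $\A s$ are square integrable, and $\E[\A s]=0$ by Lemma~\ref{lem:parts}.
Also $\E[s]=0$, as is seen by letting $n\to\infty$ in R5 and using the law of large numbers.

$(1)\Leftrightarrow(3)$:
By Lemma~\ref{lem:parts}, $\E_\theta[\A_\theta s_\theta]=0$ near $\theta^\star$.
Differentiating this identity by R3 gives $G+\E[(\A s)s^\top]=0$.
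Hence the difference of the two influence functions,
\[
e\coloneqq-G^{-1}\A s-I^{-1}s,
\]
satisfies $\E[es^\top]=0$.
By R4, R5, and the central limit theorem, $\AVar[\MLE]=I^{-1}$ and
\begin{equation}
\label{eq:pythagoras}
\AVar[\hat\theta]=\E\bigl[(I^{-1}s+e)(I^{-1}s+e)^\top\bigr]=I^{-1}+\E[ee^\top].
\end{equation}
Thus (1) means $e=0$.
The components of $e$ are orthogonal to $T$, so they all vanish if and only if they all lie in $T$.
By the definition of $e$, this happens if and only if all components of $\A s$ lie in $T$, which is (3).

$(3)\Leftrightarrow(2)$:
If $\A f=0$, then $\EE(f,f)=0$ by Lemma~\ref{lem:parts}, so $f$ is constant by Assumption~\ref{asm:kernel}.
Hence $\A$ is injective on the centered functions in its domain.
These include $T$ and $W\coloneqq\operatorname{span}\{\psi_1,\dots,\psi_d\}$, and $\A W=T$ by Definition~\ref{def:stein}.
Therefore
\[
\A T\subset T\iff\A T\subset\A W\iff T\subset W.
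\]
The last inclusion says that $s=\Lambda\psi$ for some $\Lambda\in\R^{d\times d}$.
Any such $\Lambda$ is nonsingular, because $\Lambda\E[\psi s^\top]=I$ is nonsingular.
\end{proof}

\begin{remark}[Comparison with \citet{NY2026b}]
Three elementary steps are common to both proofs: integration by parts, differentiation of Stein's identity, and identification of the kernel of $\A$.
The following parts of the original proof, given in Appendix~B.3 of that paper, are no longer needed:
\begin{itemize}
\item the symmetry of $\A$ and the representation of $G$ as a Gram matrix for $\EE$;
\item the $\EE$-orthogonal decomposition of the Stein scores and the resulting expansion of the MLE;
\item the evaluation of the cross-covariances in that expansion, which their Lemma~4 uses to solve for the variance gap;
\item the separate proof of $(2)\Rightarrow(1)$, which first identifies $\Lambda$ as $GI^{-1}$.
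\end{itemize}
The cross-covariances arise because orthogonality for $\EE$ does not make the images under $\A$ uncorrelated.
In \eqref{eq:pythagoras}, the cross terms vanish.
\end{remark}

\begin{remark}[Connection to the canonical decomposition]
The original variance formula can still be read off.
It is expressed through the remainder $u\coloneqq GI^{-1}\psi-s$, which satisfies $\A u=Ge$.
Hence the gap in \eqref{eq:pythagoras} is the covariance matrix of $G^{-1}\A u$.
\end{remark}

\section{Examples}
\label{sec:examples}

In this section, we check condition (3) directly, without solving for the Stein scores.
Throughout, $h(x,y)=-\norm{y}^2/2$, the operator domains are chosen so that integration by parts is valid, and conclusions about efficiency are understood under R1--R5.
The choice $\LL=\nabla_x$ gives score matching, for which
\[
\A f=\Delta_xf+\ang{\nabla_xf,\nabla_x\log p_{\theta^\star}}.
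\]

\begin{example}[Normal distribution]
Apply score matching to $N(\mu,\Sigma)$ with $\mu$ and $\Sigma$ unknown.
Then $T$ consists of all centered polynomials of degree at most two.
The operator $\A f=\Delta_xf-\ang{\nabla_xf,\Sigma^{-1}(x-\mu)}$ does not raise degrees, and its values are centered by Lemma~\ref{lem:parts}.
Thus (3) holds.
The efficiency of this estimator is known from \citet{Hyvarinen2005}.
The verification of (2) in \citet[Example~2]{NY2026a} goes through Sylvester equations.
\end{example}

The next example shows that (3) applies even when no Stein score exists.

\begin{example}[Cauchy distribution]
Apply score matching to the Cauchy location model.
With $z\coloneqq x-\theta^\star$, we have $p_{\theta^\star}=1/\{\pi(1+z^2)\}$ and $s=2z/(1+z^2)$.
The equation $\A\psi=-s$ reads $(p_{\theta^\star}\psi')'=p_{\theta^\star}'$.
Its solutions are $\psi=z+a(z+z^3/3)+b$ with $a,b\in\R$, and none lies in $L^2(p_{\theta^\star})$.
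On the other hand, $\A s=s''-ss'\sim8/z^3$ and $s\sim2/z$ as $z\to\infty$.
So $\A s$ is not a multiple of $s$, and score matching is not efficient.
\end{example}

The last example shows that Assumption~\ref{asm:kernel} cannot simply be deleted from the equivalence with (2).

\begin{example}[Partial derivative operator]
Let $p_\theta$ be the normal density on $\R^2$ with mean $(\theta,0)^\top$ and identity covariance, and let $\LL=\partial_{x_1}$.
Then $\hat\theta$ and $\MLE$ both equal the sample mean of the first coordinate.
Here $s=x_1-\theta^\star$ and $\A f=\partial_{x_1}^2f-s\,\partial_{x_1}f$, so $\A s=-s$.
Thus (1) and (3) hold.
However, $\A x_2=0$, so $\psi=s+x_2$ is a Stein score for which (2) fails.
\end{example}

\section{Conclusion}
We have derived the efficiency theorem of \citet{NY2026b}, under its original hypotheses, from one orthogonality relation and one cancellation.
Efficiency is equivalent to invariance of the span of the Fisher scores under the Stein operator.
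The kernel condition and the existence of Stein scores are needed only to rewrite this invariance as an equality of two spans.

\appendix
\section{Regularity conditions}
\label{sec:regularity}

The conditions below are those of \citet[Appendix~A]{NY2026b}, written in our notation.

A function $f\in L^2(p_\theta)$ belongs to $\Dom\A_\theta$ when $fp_\theta\in\Dom\LL$ and $V\coloneqq H_\theta\D_\theta f$ satisfies
\[
V\in\Dom\LL^\ast,\qquad
\LL^\ast V\in L^2(p_\theta),\qquad
\ang{V,r_\theta}\in L^2(p_\theta),\qquad
\ang{V,\D_\theta f}\in L^1(p_\theta).
\]
This domain is a vector space.
Indeed, every requirement except the last is linear in $f$.
The last is preserved under sums because the quadratic form $q(v)\coloneqq-\ang{H_\theta v,v}$ is nonnegative by concavity, so that $q(v+w)\leq2q(v)+2q(w)$.

As in the original statement, the conditions that follow presuppose that their terms are defined.
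In particular, the components of $s_\theta$ lie in $\Dom\A_\theta$ for $\theta$ near $\theta^\star$, and the derivatives defining $G$ exist and are integrable.

\begin{itemize}
\item[R1.] $G$ is nonsingular.
\item[R2.] $I$ is nonsingular.
\item[R3.] At $\theta=\theta^\star$, for all $j,k=1,\dots,d$,
\[
\partial_{\theta_k}\E_\theta[\A_\theta s_{\theta,j}]=\int_\X\partial_{\theta_k}\bigl(p_\theta\,\A_\theta s_{\theta,j}\bigr)\dx.
\]
\item[R4.] $\hat\theta\to\theta^\star$ in probability, and
\[
\hat\theta-\theta^\star=-G^{-1}\frac1n\sum_{i=1}^n\A s(X_i)+o_{\mathrm p}(n^{-1/2}).
\]
\item[R5.] $\MLE\to\theta^\star$ in probability, and
\[
\MLE-\theta^\star=I^{-1}\frac1n\sum_{i=1}^ns(X_i)+o_{\mathrm p}(n^{-1/2}).
\]
\end{itemize}

\citet{NY2026b} also assume integrability conditions on the terms of $S$, that $r_\theta$ determines $\theta$, and that $\partial_{\theta_j}$ commutes with $\LL$ and $\LL^\ast$ on the relevant functions.
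These assumptions help to verify R4 in a given model.
The proof of Theorem~\ref{thm:main} does not use them.

\end{document}
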